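\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\operatorname{err}}
\newcommand{\av}{\operatorname{av}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{The Exact All-Time Concentration Exponent of Actor-Critic:\\ Large Deviations for Two-Timescale Stochastic Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

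\begin{abstract}
Recent work bounds from above the probability that a two-timescale actor-critic algorithm ever leaves a safe region after time $n$. We determine this probability on the exponential scale. It equals $\exp(-(V+o(1))/\beta_n)$, where $\beta_n$ is the actor step-size and $V$ is the value of a deterministic control problem. The result covers the average-reward algorithm on a single trajectory, with any linear features and any smooth policy class, and it needs no concavity. It follows from a sample-path large deviation principle for projected two-timescale stochastic approximation with controlled Markov noise. The exponent does not depend on how fast the critic runs. It nevertheless differs from the exponent for an exact critic, which can be infinite when $V$ is finite. For a ball of small radius $\eps$ around a nondegenerate stable equilibrium, the exponent is asymptotic to $\eps^2/(2\lambda_{\max}(\Sigma))$ for an explicit matrix $\Sigma$. We also find the critical actor step-size, $V/\log n$, beyond which no all-time guarantee is possible.
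\end{abstract}

\section{Introduction}

An actor-critic (AC) algorithm improves a policy while it is still evaluating that policy. The critic estimates values with step-size $\alpha_n$, and the actor uses the estimates with a much smaller step-size $\beta_n$. The classical analysis replaces the critic by its equilibrium and shows that the actor follows an ordinary differential equation (ODE).

The ODE does not say how likely a good policy is to become bad again. \citet{PB26} studied this question for the average-reward algorithm with a linear critic. For a strongly concave objective, they bound the probability that the actor ever leaves a safe region after time $n$. The bound has the form $\sum_{k\ge n}\exp(-D\delta^4/\beta_k)$, plus a term for the error at time $n$. The radius of the region is of order $\delta$, plus terms that depend on the mixing constants and the approximation error and do not vanish. Like the other concentration bounds for two-timescale algorithms that we know of, it has no matching lower bound.

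In this paper we prove upper and lower bounds with the same exponent. We do so by establishing a sample-path large deviation principle (LDP) for two-timescale stochastic approximation with Markov noise, to our knowledge the first one. Its only structural hypothesis is a deterministic forgetting property of the fast recursion. We show that the linear temporal-difference (TD) critic always has this property. The objective may therefore be non-concave, the features may be redundant or inaccurate, the noise may be degenerate, and the attractor may lie on the boundary of the constraint set. A regularised natural actor-critic is covered as well.

The main obstacle is that the critic cannot be treated as converged. An escape of the actor takes about $1/\beta_n$ steps, whereas about $1/\alpha_n$ unusual observations suffice to displace the critic. During an escape, the critic learns from the same atypical data that mislead the actor. The rate function must account for every motion of the critic that such data can produce. Section~\ref{sec:example} gives an example in which the actor never escapes with an exact critic, but escapes with probability at least $e^{-3/\beta_n}$ with a learned critic of any speed.

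\section{Related Works}

The ODE analysis of two-timescale algorithms is due to \citet{B97}. AC algorithms were analysed asymptotically by \citet{KT03} and \citet{BSGL09}, and in expectation at finite times by \citet{Wu20}. Central limit theorems for two timescales were proved by \citet{KT04} and \citet{MP06}.

All-time bounds go back to the lock-in estimates of \citet{B02}; see also \citet{TB19} and \citet{CB26}. For two timescales with martingale noise they were obtained by \citet{Dalal18} and \citet{BP18}. \citet{SBM26} treat projections and controlled Markov noise. These three works control the slow iterate on the event that the fast iterate stays near its equilibrium. That event typically fails with probability $e^{-O(1/\alpha_n)}$, which is far larger than the escape probability found here. \citet{PB26} use weighted averages of the critic error instead, and reach the scale $1/\beta_n$ in their upper bound.

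For a single timescale, LDPs and escape estimates were developed by \citet{K84} and \citet{DK85,DK87}. \citet{Hult25} treat state-dependent Markov noise, and \citet{Az24} treat non-convex stochastic gradient descent. For multiscale diffusions with nondegenerate noise, \citet{DS12} obtain rate functions from ergodic control problems similar in spirit to ours.

We borrow several ideas. Limit sets of time averages come from singularly perturbed control \citep{G92,Gr97}, where the role of nonexpansiveness was identified by \citet{QR11}. The identity that relates TD learning to a Dirichlet form appears in \citet{O18} and \citet{LO21}, and \citet{SW96} analysed TD learning on arbitrary sequences. We also use the method of types \citep{DZ98} and the exit argument of \citet{FW12}.

\section{Background}

\subsection{Markov Decision Process}

Let $S$ and $A$ be finite sets of states and actions, $P$ the transition kernel, and $r(s,a)$ the reward. The policies $\pi_\theta$ are indexed by a compact convex set $\Theta\subset\RR^d$. Let $E$ be the set of transitions $x=(s,a,s')$ with $P(s'|s,a)>0$. We regard $x$ as a directed edge from $x^-=s$ to $x^+=s'$, and write
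\[
r(x)=r(s,a),\qquad p_\theta(x)=\pi_\theta(a|s)P(s'|s,a),\qquad \psi_\theta(x)=\nabla\log\pi_\theta(a|s).
\]
Let $\mu_\theta$ be the stationary law of the transitions. The objective is the average reward $L(\theta)=\sum_x\mu_\theta(x)r(x)$.

\subsection{Function Approximation}

The critic approximates the differential value of $s$ by $\phi(s)^\top v$, where $\phi:S\to\RR^{d_1}$ is an arbitrary feature map. It also keeps an estimate $L$ of the average reward. For $w=(L,v)$, the TD error is
\[
\delta(w,x)=r(x)-L+\big(\phi(x^+)-\phi(x^-)\big)^\top v .
\]

\subsection{Two-Timescale Actor-Critic Algorithm}

Write $\Pi_D$ for the Euclidean projection onto a compact convex set $D$, and $N_D(y)$ for its outward normal cone at $y$. At step $k$, an edge $x_k$ leaving $s_k$ is drawn with probabilities $p_{\theta_k}$. Then $s_{k+1}=x_k^+$ and
\begin{equation}\label{eq:sa}
w_{k+1}=\Pi_W\big(w_k+\alpha_kf(\theta_k,w_k,x_k)\big),\qquad
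\theta_{k+1}=\Pi_\Theta\big(\theta_k+\beta_kg(\theta_k,w_k,x_k)\big).
\end{equation}
Our theorems concern this recursion on any finite directed multigraph $(S,E)$, with $W$ compact and convex. The \emph{AC algorithm} of \citet{PB26} is the case
\begin{equation}\label{eq:ac}
f(w,x)=\big(K(r(x)-L),\ \delta(w,x)\phi(x^-)\big),\qquad g(\theta,w,x)=\delta(w,x)\psi_\theta(x),
\end{equation}
with $K>0$ and $W=[-U,U]\times C$, where $C$ is the critic's compact convex constraint set. Since $K\alpha_k\le1$ eventually, $L_k$ is deterministically bounded. We take $U$ larger than this bound and than $\max|r|$, so that $L_k$ is never projected.

\subsection{The Cost of Atypical Data}

For a vector $q\in\RR^E$ put $q(s)=\sum_{x^-=s}q(x)$. Call $q$ \emph{balanced} if $q(s)=\sum_{x^+=s}q(x)$ for all $s$. Let $Q$ be the set of balanced probability vectors. The edge frequencies of any long path are nearly balanced. The cost per step of observing frequencies $q$ is
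\[
I_\theta(q)=\sum_xq(x)\log\frac{q(x)}{q(x^-)p_\theta(x)} .
\]
Under Assumption~\ref{as:reg} below, $I_\theta(q)$ is continuous and convex on the probability simplex and uniformly Lipschitz in $\theta$. It lies between $0$ and $\bar\ell=\max_{\theta,x}\log(1/p_\theta(x))$.

Put $f(\theta,w,q)=\sum_xq(x)f(\theta,w,x)$, and likewise for $g$. A \emph{control} is a measurable map $q:[0,T]\to Q$, written $t\mapsto q_t$. With $\theta$ frozen, it moves the fast variable according to
\begin{equation}\label{eq:fast}
\dot w_t\in f(\theta,w_t,q_t)-N_W(w_t).
\end{equation}
For the solution started at $w$, the attainable pairs of slow velocity and cost form the set
\[
\cR_T(\theta,w)=\Big\{(u,\ell):\ u=\frac1T\int_0^Tg(\theta,w_t,q_t)\,dt,\quad \frac1T\int_0^TI_\theta(q_t)\,dt\le\ell\le\bar\ell\ \text{ for some control}\Big\}.
\]

\section{Assumptions and Main Result}

\subsection{Assumptions}

\begin{assumption}\label{as:reg}
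The graph $(S,E)$ is strongly connected, $p_\theta(x)>0$ for all $\theta\in\Theta$ and $x\in E$, and $p,f,g$ are Lipschitz in $(\theta,w)$.
\end{assumption}

For the AC algorithm, this asks for an irreducible chain and positive policies with a Lipschitz score $\psi_\theta$.

\begin{assumption}\label{as:step}
The step-sizes are positive and nonincreasing, with $\alpha_k\to0$, $\beta_k/\alpha_k\to0$, $\alpha_{k+1}^{-1}-\alpha_k^{-1}\to0$ and $\beta_{k+1}^{-1}-\beta_k^{-1}\to\kappa\in[0,\infty)$.
\end{assumption}

This includes the \emph{polynomial step-sizes} $\alpha_k=c_\alpha(1+k)^{-\nu}$ and $\beta_k=c_\beta(1+k)^{-\sigma}$ with $0<\nu<\sigma\le1$. For them, $\kappa=0$ if $\sigma<1$ and $\kappa=1/c_\beta$ if $\sigma=1$.

\begin{assumption}[Forgetting]\label{as:forget}
There are a constant $\Lambda$ and a function $\omega(T)\to0$ as $T\to\infty$ such that, in the Hausdorff distance,
\[
d_H\big(\cR_T(\theta,w),\cR_T(\theta',w')\big)\le\omega(T)+\Lambda\|\theta-\theta'\|\qquad\text{for all }\theta,\theta',w,w'\text{ and }T\ge1 .
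\]
\end{assumption}

\begin{proposition}\label{prop:forget}
Under Assumption~\ref{as:reg}, Assumption~\ref{as:forget} holds in each of the following cases.
\begin{enumerate}
\item[(a)] The AC algorithm, with any features and any $C$.
\item[(b)] The regularised natural AC algorithm. Here the AC fast variable has a further projected component $z$, updated in the direction $(\delta-\psi_\theta^\top z)\psi_\theta-\lambda_0z$ with $\lambda_0>0$, and $g=z$.
\item[(c)] For some $\lambda_0>0$ and all $\theta,w,w'$ and $q\in Q$, $\langle w-w',f(\theta,w,q)-f(\theta,w',q)\rangle\le-\lambda_0\|w-w'\|^2$.
\item[(d)] The sets $\{f(\theta,w,q):q\in Q\}$ all contain a fixed ball centred at $0$.
\end{enumerate}
\end{proposition}

For the AC algorithm, Brouwer's theorem gives a critic equilibrium $w^*(\theta)$, that is, a point with $f(w^*(\theta),\mu_\theta)\in N_W(w^*(\theta))$. The \emph{mean ODE} is
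\begin{equation}\label{eq:mean}
\dot y\in h(y)-N_\Theta(y),\qquad h(\theta)=g(\theta,w^*(\theta),\mu_\theta).
\end{equation}
Lemma~\ref{lem:zero} shows that $h$ does not depend on the choice of equilibrium. If the equilibrium critic is exact, then $h=\nabla L$. Our last assumption is used only in Corollary~\ref{cor}.

\begin{assumption}[Nondegenerate equilibrium]\label{as:local}
\leavevmode
\begin{enumerate}
\item[(a)] Every solution of \eqref{eq:mean} converges to an interior point $\theta^*$ of $\Theta$ with $h(\theta^*)=0$. The derivative $J$ of $h$ at $\theta^*$ exists, and its eigenvalues have real part less than $-\kappa/2$.
\item[(b)] With $\mu^*=\mu_{\theta^*}$, the matrix $\mathbf A=\sum_x\mu^*(x)\phi(x^-)(\phi(x^+)-\phi(x^-))^\top$ is negative definite, and $w^*=w^*(\theta^*)$ is interior to $W$.
\item[(c)] Let $f_w$ and $g_w$ be the derivatives in $w$ of $f(w,\mu^*)$ and $g(\theta^*,w,\mu^*)$, and put
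\[
\zeta(x)=g(\theta^*,w^*,x)-g_wf_w^{-1}f(w^*,x).
\]
Under the fixed policy $\pi_{\theta^*}$, the matrix $\Omega=\lim_nn^{-1}\Cov(\sum_{k<n}\zeta(x_k))$ is positive definite.
\end{enumerate}
\end{assumption}

For example, part (a) holds if $h=\nabla L$, the objective is $C^2$ and $m$-strongly concave with an interior maximiser, and $\kappa<2m$.

\subsection{Concentration Results}

By Lemma~\ref{lem:limit}, as $T\to\infty$ the sets $\cR_T(\theta,w)$ converge to a compact convex set $\cR(\theta)$ that does not depend on $w$. Call a triple of functions $(y,u,\ell)$ on $[0,\tau]$ \emph{admissible} if $y$ is an absolutely continuous path in $\Theta$, $(u,\ell)$ is measurable, and for almost every $t$,
\[
\dot y(t)\in u(t)-N_\Theta(y(t)),\qquad (u(t),\ell(t))\in\cR(y(t)).
\]
With $\inf\emptyset=\infty$, define the action of a path and the cost of passing from $B$ to $F$ by
\begin{align*}
\cS_\tau(y)&=\inf\Big\{\int_0^\tau e^{\kappa t}\ell(t)\,dt:\ (y,u,\ell)\text{ is admissible}\Big\},\\
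V(B,F)&=\inf\{\cS_\tau(y):\ \tau\ge0,\ y(0)\in B,\ y(\tau)\in F\}.
\end{align*}
A \emph{mean path} is a path of zero action. For the AC algorithm, the mean paths are exactly the solutions of \eqref{eq:mean}, by Lemma~\ref{lem:zero}.

Let $t_k=\sum_{j<k}\beta_j$, and let $\theta^n(\cdot)$ be the piecewise linear path with $\theta^n(t_k-t_n)=\theta_k$ for $k\ge n$. Write $P_{n,Z}$ for the law of \eqref{eq:sa} started at time $n$ from $Z=(\theta,w,s)$. Interiors and open sets in Theorem~\ref{thm:exit} are relative to $\Theta$.

\begin{theorem}[Large deviation principle]\label{thm:ldp}
Let Assumptions~\ref{as:reg}--\ref{as:forget} hold and let $\tau>0$. Then $\cS_\tau$ has compact sublevel sets in $C([0,\tau],\Theta)$, and the following hold.
\begin{enumerate}
\item[(i)] For every closed set $\cF$ of paths,
\[
\limsup_{n\to\infty}\beta_n\log\sup_ZP_{n,Z}(\theta^n\in\cF)\le-\inf_{\cF}\cS_\tau .
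\]
\item[(ii)] For every path $y$ and every $\eta>0$, there is $\rho>0$ such that
\[
\liminf_{n\to\infty}\beta_n\log\inf_{Z:\,\|\theta-y(0)\|\le\rho}P_{n,Z}\big(\|\theta^n-y\|_\infty<\eta\big)\ge-\cS_\tau(y)-\eta .
\]
\end{enumerate}
\end{theorem}

\begin{theorem}[Exact all-time exponent]\label{thm:exit}
Let Assumptions~\ref{as:reg} and \ref{as:forget} hold, with polynomial step-sizes. Let $\emptyset\ne B\subset G\subset\Theta$, with $B$ compact and $G$ open. Suppose that no mean path remains in $\overline G\setminus B^\circ$ forever. Put
\[
\Psi_n=\sup_{Z:\,\theta\in B}P_{n,Z}(\theta_k\notin G\text{ for some }k\ge n).
\]
Then
\[
-V(B,\Theta\setminus\overline G)\le\liminf_{n\to\infty}\beta_n\log\Psi_n\le\limsup_{n\to\infty}\beta_n\log\Psi_n\le-V(B,\Theta\setminus G),
\]
and $V(B,\Theta\setminus G)>0$ if no mean path from $B$ leaves $G$.

In particular, let $G=\{\err<\eps\}$ for a continuous function $\err$ on $\Theta$. Unless $\eps$ is one of the at most countably many discontinuities of $\eps\mapsto V(B,\{\err\ge\eps\})$,
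\[
\lim_{n\to\infty}\beta_n\log\Psi_n=-V(B,\{\err\ge\eps\}).
\]
\end{theorem}

The hypothesis on mean paths holds whenever $\overline G$ lies in the basin of an attractor contained in $B^\circ$. The function $\err$ can be the distance to the attractor or the optimality gap. For the AC algorithm, Assumption~\ref{as:forget} is automatic. The sequence $\alpha_k$ does not appear in $V$, so no choice of $\nu$ or $c_\alpha$ changes the exponent.

The next result needs no condition on the state at time $n$.

\begin{corollary}\label{cor}
Run the AC algorithm from any initial state at time $0$, under Assumptions~\ref{as:reg}, \ref{as:step} and \ref{as:local}. For $\eps>0$, let
\[
\mathcal P_n(\eps)=P(\|\theta_k-\theta^*\|\ge\eps\text{ for some }k\ge n).
\]
When $\kappa=0$, put $V(\eps)=V(\{\theta^*\},\{\|\theta-\theta^*\|\ge\eps\})$. This function is positive and nondecreasing.
\begin{enumerate}
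\item[(a)] For polynomial step-sizes with $\sigma<1$, $\beta_n\log\mathcal P_n(\eps)\to-V(\eps)$ at every continuity point $\eps$ of $V$.
\item[(b)] For all polynomial step-sizes, including $\sigma=1$, the lower and upper limits in $n$ of $\beta_n\log\mathcal P_n(\eps)$ are both
\[
-(1+o(1))\frac{\eps^2}{2\lambda_{\max}(\Sigma)}\quad\text{as }\eps\to0,\qquad\text{where}\quad J\Sigma+\Sigma J^\top+\kappa\Sigma+\Omega=0 .
\]
\item[(c)] Let $\beta_k=c_\beta/\log(k+2)$, and let $\eps$ be a continuity point of $V$. If $c_\beta<V(\eps)$, then $\mathcal P_n(\eps)\to0$. If $c_\beta>V(\eps)$, then $\mathcal P_n(\eps)=1$ for every $n$.
\end{enumerate}
\end{corollary}

Thus the true exponent is quadratic in the radius, whereas the bound of \citet{PB26} is quartic. The radius can be arbitrarily small, because the ball is centred at the actual limit $\theta^*$. Part (c) is an analogue of the critical cooling schedule of \citet{H88}.

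We sketch the proof. We cut time into windows of about $T/\alpha_k$ steps. Within a window the actor is almost constant, and the critic follows \eqref{eq:fast} with the observed edge frequencies as its control. Counting paths shows that each control costs $I_\theta$ per step. By forgetting, the achievable pairs of velocity and cost are close to $\cR(\theta)$, wherever the previous window left the critic. Joining windows gives Theorem~\ref{thm:ldp}, and a decomposition at the last visit to $B$ gives Theorem~\ref{thm:exit}. Forgetting holds for TD learning because even very unlikely data from one trajectory are balanced. They are therefore on-policy data for some other Markov chain.

\section{An Exactly Solvable Example}\label{sec:example}

With one state, the AC algorithm is the gradient bandit algorithm with a learned baseline $L_k$. Its rate function has a closed form.

\begin{proposition}\label{prop:bandit}
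For the AC algorithm with $|S|=1$, under Assumption~\ref{as:reg},
\[
\cR(\theta)=\conv\big\{(\Cov_q(r,\psi_\theta),\ell):\ q\in Q,\ \mathrm{KL}(q\|\pi_\theta)\le\ell\le\bar\ell\big\}.
\]
\end{proposition}

Take three actions with rewards $(3,1,0)$, the policy $\pi_\theta\propto(e^{3\theta},1,e^\theta)$, and $\Theta=[0,1]$. The score is $(3,0,1)$ minus its mean under $\pi_\theta$. The first action has probability at least $1/3$, so this mean and $L(\theta)$ both lie in $[1,3)$. Hence $(r(x)-L(\theta))\psi_\theta(x)\ge0$ for every action, and $h>0$. With the exact critic $L_k=L(\theta_k)$, the actor never decreases. From $B=[3/4,1]$, it leaves $G=(1/2,1]$ with probability zero.

For the learned critic, take $q=(0,\frac12,\frac12)$. Its velocity is $\Cov_q(r,\psi_\theta)=-1/4$, and its cost is at most $\log((e^3+e+1)/2)<2.5$. The resulting path from $3/4$ leaves $\overline G$ just after time $1$. For every $0<\nu<\sigma<1$, Theorem~\ref{thm:exit} gives $\Psi_n\ge e^{-3/\beta_n}$ for large $n$. The two algorithms have the same mean ODE, but only one of them can escape.

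\section{Conclusions and Future Work}

We proved an LDP for two-timescale stochastic approximation with Markov noise, and used it to find the exact all-time exponent of the AC algorithm. The results are asymptotic in $n$ for a fixed safe region, and we have not quantified the $o(1)$ terms. For $\sigma=1$ and a start at time $0$, Corollary~\ref{cor} gives the exponent only to leading order in the radius. Infinite state spaces, unprojected critics and three-timescale constrained algorithms are left for future work.

\appendix
\section{Appendix}

The letter $c$ denotes positive constants that may change from line to line. They depend only on the model and on a fixed horizon $\tau$. Weak convergence of functions is meant in $L^2$.

\subsection{Proof of Main Results}

Assumption~\ref{as:step} gives $t_k\to\infty$ and $\beta_k/\beta_{k+1}=1+(\kappa+o(1))\beta_k$. Therefore, as $n\to\infty$,
\begin{equation}\label{eq:ratio}
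\beta_n/\beta_k=(1+o(1))e^{\kappa(t_k-t_n)}\qquad\text{uniformly for }0\le t_k-t_n\le\tau+1 .
\end{equation}
It also gives $\alpha_j/\alpha_k\to1$ and $\beta_j/\beta_k\to1$, uniformly for $k\le j\le k+T/\alpha_k$ with $T$ fixed. We use three lemmas, which are proved in Section~\ref{sec:lemmas}.

\begin{lemma}[Projected dynamics]\label{lem:proj}
Let $D$ be compact and convex. Say that an absolutely continuous $y:[0,\tau]\to D$ is \emph{driven by} a bounded function $u$ if $\dot y\in u-N_D(y)$ almost everywhere.
\begin{enumerate}
\item[(a)] In that case $\|\dot y\|\le\|u\|$ and $\|u-\dot y\|\le\|u\|$. If $y'$ is driven by $u'$, then $\frac12\frac d{dt}\|y-y'\|^2\le\langle y-y',u-u'\rangle$.
\item[(b)] Let $u^i$ be uniformly bounded. Suppose either that each $y^i$ is driven by $u^i$, or that each $y^i$ interpolates a scheme $y_{k+1}=\Pi_D(y_k+a_ku_k)$. In the second case, $u^i=u_k$ on the $k$th interval, which has length $a_k$, and $\max_ka_k\to0$ as $i\to\infty$. Then along a subsequence $y^i\to y$ uniformly, $u^i\to u$ weakly, and $y$ is driven by $u$.
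\item[(c)] Equation \eqref{eq:fast} has a unique solution from each initial point. The solution and the time average of $g$ are continuous under weak convergence of the control.
\end{enumerate}
\end{lemma}

\begin{lemma}[Limit set]\label{lem:limit}
There are compact convex sets $\cR(\theta)$ such that $\sup_{\theta,w}d_H(\cR_T(\theta,w),\cR(\theta))\to0$ and $d_H(\cR(\theta),\cR(\theta'))\le\Lambda\|\theta-\theta'\|$.
\end{lemma}

Given $T$, the \emph{window} starting at $k$ consists of $N=m\lfloor T/(m\alpha_k)\rfloor$ steps, where $m=\lfloor\alpha_k^{-1/2}\rfloor$. Divide it into blocks of length $m$. Let $\bar g$ be the average of $g(\theta_j,w_j,x_j)$ over the window. Let $\bar I$ be the average over the blocks of $I_{\theta_k}(\hat q)$, where $\hat q$ is the vector of edge frequencies in the block.

\begin{lemma}[One window]\label{lem:window}
For every $\xi>0$ there is $T$ such that, for all large $k$ and all $Z=(\theta,w,s)$:
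\begin{enumerate}
\item[(a)] every realisation satisfies $\operatorname{dist}((\bar g,\bar I),\cR(\theta))\le\xi$;
\item[(b)] $\EE_{k,Z}\,e^{N\bar I}\le e^{\xi N}$;
\item[(c)] $P_{k,Z}(\|\bar g-u\|\le\xi)\ge e^{-N(\ell+\xi)}$ for every $(u,\ell)\in\cR(\theta)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:ldp}]
\emph{Compactness.} Suppose that $y^i\to y$ uniformly, that $(u^i,\ell^i)\to(u,\ell)$ weakly, and that $\operatorname{dist}((u^i,\ell^i),\cR(y^i))\to0$ in $L^2$. The $L^2$ selections of $t\mapsto\cR(y(t))$ form a closed convex set, which is weakly closed. Since $\cR$ is Lipschitz, it follows that
\begin{equation}\label{eq:closed}
(u(t),\ell(t))\in\cR(y(t))\quad\text{for almost every }t .
\end{equation}
With Lemma~\ref{lem:proj}(b), this shows that the admissible triples form a sequentially compact set. So the infimum defining $\cS_\tau(y)$ is attained when finite, and the sublevel sets are compact.

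\emph{Windows.} Fix $\xi>0$ and take $T$ from Lemma~\ref{lem:window}. Starting at $n$, lay down consecutive windows for as long as they fit in slow time $[0,\tau]$. Window $j$ starts at step $k_j$, has $N_j$ steps and averages $(\bar g_j,\bar I_j)$, and occupies a slow-time interval $\Delta_j$. Since $\beta_k/\alpha_k\to0$, these intervals and the uncovered remainder have lengths tending uniformly to $0$. By \eqref{eq:ratio},
\begin{equation}\label{eq:weights}
\beta_nN_j=(1+o(1))\int_{\Delta_j}e^{\kappa t}\,dt,\qquad\text{so that}\quad\sum_jN_j\le c/\beta_n .
\end{equation}
Also, the sum of $\beta_kg(\theta_k,w_k,x_k)$ over window $j$ is $|\Delta_j|(\bar g_j+o(1))$. Hence the step function equal to $\bar g_j$ on $\Delta_j$ has the same weak limits as the input of the slow recursion. By Lemma~\ref{lem:proj}(b), such a limit drives the corresponding limit of $\theta^n$.

\emph{Upper bound.} Let $a<\inf_\cF\cS_\tau$ and $X_n=\sum_jN_j\bar I_j$. Lemma~\ref{lem:window}(b), the Markov property and Markov's inequality give
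\[
P_{n,Z}(\beta_nX_n>a)\le\exp\big(-(a-c\xi)/\beta_n\big).
\]
It remains to show that, for all small $\xi$ and then all large $n$, every realisation with $\theta^n\in\cF$ has $\beta_nX_n>a$.

Suppose not. Then there are $\xi_i\to0$ and $n_i\to\infty$, and realisations with $\theta^{n_i}\in\cF$ and $\beta_{n_i}X_{n_i}\le a$. We may take $n_i$ so large that Lemma~\ref{lem:window} applies and all the errors in the previous paragraph tend to $0$. Pass to a subsequence along which $\theta^{n_i}\to y\in\cF$ and the step functions $(\bar g_j,\bar I_j)$ converge weakly to $(u,\ell)$. By Lemma~\ref{lem:window}(a) and \eqref{eq:closed}, the triple $(y,u,\ell)$ is admissible. By \eqref{eq:weights}, $\int_0^\tau e^{\kappa t}\ell\,dt\le a$. This contradicts the choice of $a$ and proves (i).

\emph{Lower bound.} Let $(y,u,\ell)$ attain $\cS_\tau(y)<\infty$, and let $\|\theta_n-y(0)\|\le\rho$. Let $(u_j,\ell_j)$ be the average of $(u,\ell)$ over $\Delta_j$. Let $(u_j',\ell_j')$ be its nearest point in $\cR(\theta_{k_j})$, which is known at the start of window $j$. Since $\cR$ is convex-valued and Lipschitz,
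\begin{equation}\label{eq:feedback}
\|(u_j',\ell_j')-(u_j,\ell_j)\|\le\Lambda\|\theta_{k_j}-y(t_{k_j}-t_n)\|+o(1).
\end{equation}
Let $\mathcal E$ be the event that $\|\bar g_j-u_j'\|\le\xi$ for all $j$. Applying Lemma~\ref{lem:window}(c) to each window, from the last to the first, gives
\begin{equation}\label{eq:iterate}
\EE_{n,Z}\Big[\mathbf 1_{\mathcal E}\exp\sum_jN_j(\ell_j'+\xi)\Big]\ge1 .
\end{equation}

Consider any limit $\tilde y$, as $n\to\infty$, of paths $\theta^n$ realised on $\mathcal E$. By \eqref{eq:feedback}, it is driven by some $\tilde u$ with $\|\tilde u-u\|\le\Lambda\|\tilde y-y\|+\xi$ almost everywhere. Lemma~\ref{lem:proj}(a) and Gronwall's inequality give $\|\tilde y-y\|_\infty\le(\rho+\xi\tau)e^{\Lambda\tau}$. By compactness, for all large $n$ and uniformly in $Z$, we have $\|\theta^n-y\|_\infty\le2(\rho+\xi\tau)e^{\Lambda\tau}$ on $\mathcal E$. Then \eqref{eq:weights} and \eqref{eq:feedback} show that, on $\mathcal E$,
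\[
\beta_n\sum_jN_j(\ell_j'+\xi)\le\cS_\tau(y)+c(\rho+\xi)+o(1).
\]
Insert this in \eqref{eq:iterate} and take $\rho$ and $\xi$ small to obtain (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exit}]
The lower bound follows from Theorem~\ref{thm:ldp}(ii), applied to any path from $B$ to the open set $\Theta\setminus\overline G$.

Let $D=\overline G\setminus B^\circ$, and let $a(\tau)$ be the least action of a path that stays in $D$ on $[0,\tau]$. If $a(\tau)=0$ for all $\tau$, compactness and a diagonal argument give a mean path that stays in $D$ forever. Hence $a(\tau_0)>0$ for some $\tau_0$. Since $\kappa\ge0$, we have $a(j\tau_0)\ge ja(\tau_0)$ for every integer $j\ge1$.

The upper bound is trivial if $V(B,\Theta\setminus G)=0$. Otherwise fix $0<a<V(B,\Theta\setminus G)$, and choose $\tau$ with $a(\tau)>a$. By compactness there is $\xi>0$ such that the least action of paths staying within distance $\xi$ of $D$ on $[0,\tau]$ also exceeds $a$. Let $\cF$ consist of these paths and of the paths that start in $B$ and meet $\Theta\setminus G$ by time $\tau$. Then $\cF$ is closed and $\inf_\cF\cS_\tau>a$.

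Suppose that $\theta_n\in B$ and that the iterates leave $G$. Let $k\ge n$ be the last visit to $B$ before the first exit. The iterates strictly between these two times lie in $D$, and each step has length $O(\beta_n)$. So $\theta^k\in\cF$ if $n$ is large. Theorem~\ref{thm:ldp}(i) and a union bound over $k$ give
\begin{equation}\label{eq:sum}
\Psi_n\le\sum_{k\ge n}e^{-a/\beta_k}=e^{-(a+o(1))/\beta_n},
\end{equation}
where the equality holds for polynomial step-sizes. This proves the upper bound.

Every path from $B$ to $\Theta\setminus G$ contains a segment in $D$ that joins these two sets. If the segment lasts longer than $\tau_0$, it costs at least $a(\tau_0)$. If no mean path from $B$ leaves $G$, compactness gives a positive lower bound for the shorter segments too. This proves positivity.

Finally, $\{\err\ge\eps'\}\subset\Theta\setminus\overline G$ for every $\eps'>\eps$. So the two bounds agree at continuity points of the nondecreasing function $\eps\mapsto V(B,\{\err\ge\eps\})$.
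\end{proof}

\subsection{Proof of Corollary}

We need two lemmas about the AC algorithm. Put $\cL(\theta,u)=\inf\{\ell:(u,\ell)\in\cR(\theta)\}$.

\begin{lemma}\label{lem:zero}
Under Assumption~\ref{as:reg}, $(u,0)\in\cR(\theta)$ if and only if $u=h(\theta)$.
\end{lemma}

\begin{lemma}\label{lem:quad}
Under Assumptions~\ref{as:reg} and \ref{as:local}, as $(\theta,u)\to(\theta^*,0)$,
\[
\cL(\theta,u)=\big(\tfrac12+o(1)\big)(u-h(\theta))^\top\Omega^{-1}(u-h(\theta)).
\]
\end{lemma}

Translate so that $\theta^*=0$, and define
\begin{align*}
V^-(\eps)&=\sup_{\tau>0}\ \inf\{e^{-\kappa\tau}\cS_\tau(y):\ \|y(\tau)\|\ge\eps\},\\
V^+(\eps)&=\inf_{\tau>0}\ \inf\{e^{-\kappa\tau}\cS_\tau(y):\ y(0)=0,\ \|y(\tau)\|>\eps\}.
\end{align*}

\emph{Positivity.} For every $\rho>0$ there are $\tau_\rho,c_\rho>0$ such that
\begin{equation}\label{eq:away}
\|y(\tau_\rho)\|\ge\rho\quad\Longrightarrow\quad\cS_{\tau_\rho}(y)\ge c_\rho .
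\end{equation}
Otherwise, compactness gives arbitrarily long mean paths that end at distance at least $\rho$ from $0$. The origin is Lyapunov stable, because the eigenvalues of $J$ have negative real part. So these paths avoid a fixed neighbourhood of $0$. A diagonal limit of them contradicts Assumption~\ref{as:local}(a). In particular, $V^-(\eps)>0$.

\emph{Bounds at one time.} Given $k$ and $\tau$, let $n$ be the largest index with $t_k-t_n\ge\tau$. As $k\to\infty$, we have $\theta_k=\theta^n(\tau)+O(\beta_n)$ and $\beta_k/\beta_n\to e^{-\kappa\tau}$. Apply Theorem~\ref{thm:ldp}(i) to $\{\|y(\tau)\|\ge\eps-\xi\}$, and let $\xi\to0$ using compactness. This gives
\begin{equation}\label{eq:onetime}
\limsup_{k\to\infty}\beta_k\log P(\|\theta_k\|\ge\eps)\le-V^-(\eps).
\end{equation}
Hence $\theta_n\to0$ in probability. Theorem~\ref{thm:ldp}(ii), applied at time $n$, then gives $\liminf_k\beta_k\log P(\|\theta_k\|\ge\eps)\ge-V^+(\eps)$. For polynomial step-sizes, summing as in \eqref{eq:sum} yields
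\begin{equation}\label{eq:sandwich}
-V^+(\eps)\le\liminf_n\beta_n\log\mathcal P_n(\eps)\le\limsup_n\beta_n\log\mathcal P_n(\eps)\le-V^-(\eps).
\end{equation}

\emph{Part (a).} Let $\kappa=0$. Waiting at $0$ is free, so $V\ge V^->0$. Conversely, by \eqref{eq:away}, a sufficiently long path of bounded action comes within $\rho$ of $0$. Replace its initial part by the straight segment from $0$, traversed in unit time. By Lemma~\ref{lem:quad}, this adds $O(\rho^2)$ to the action. Letting $\rho\to0$ gives $V\le V^-$. Also $V^+(\eps)\le V(\eps')$ for every $\eps'>\eps$. Now (a) follows from \eqref{eq:sandwich}.

\emph{Part (b).} Write $\lambda=\lambda_{\max}(\Sigma)$ and $\Sigma_\tau=\int_0^\tau e^{\kappa t}e^{Jt}\Omega e^{J^\top t}dt$, so that $\Sigma_\tau\to\Sigma$. Let $z$ be a top eigenvector of $\Sigma$ of length $(1+\xi)\eps$. The solution of
\[
\dot y=Jy+e^{\kappa(\tau-t)}\Omega e^{J^\top(\tau-t)}\Sigma_\tau^{-1}z,\qquad y(0)=0,
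\]
ends at $y(\tau)=z$. For fixed $\tau$, both $y$ and $\dot y$ are $O(\eps)$. So Lemma~\ref{lem:quad} gives $e^{-\kappa\tau}\cS_\tau(y)\le\frac12z^\top\Sigma_\tau^{-1}z+o(\eps^2)$. Letting $\eps\to0$, then $\tau\to\infty$ and $\xi\to0$, shows that $V^+(\eps)\le(1+o(1))\eps^2/(2\lambda)$.

For the other direction, take $\kappa'$ slightly larger than $\kappa$. Let $\Sigma'$ be the positive definite solution of the equation for $\Sigma$ with $\kappa'$ in place of $\kappa$. Put $Y(\theta)=\frac12\theta^\top\Sigma'^{-1}\theta$ and $p=\nabla Y(\theta)$. The equation gives $\kappa'Y+p^\top J\theta=-\frac12p^\top\Omega p$. Hence, as $\theta\to0$,
\[
\kappa'Y+p^\top u=p^\top(u-h)-\big(\tfrac12+o(1)\big)p^\top\Omega p\le\big(\tfrac12+o(1)\big)(u-h)^\top\Omega^{-1}(u-h).
\]
For every $\xi>0$ there is therefore a closed ball of radius $\rho$ about $0$, interior to $\Theta$, on which
\begin{equation}\label{eq:lyap}
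\kappa'Y(\theta)+\nabla Y(\theta)^\top u\le(1+\xi)\ell\qquad\text{for all }(u,\ell)\in\cR(\theta).
\end{equation}
For small $u$ this follows from Lemma~\ref{lem:quad}. For the remaining $u$, Lemma~\ref{lem:zero} and compactness bound $\ell$ away from $0$, while the left side is $O(\rho)$.

Choose $\tau$ so large that $e^{-\kappa'(\tau-\tau_\rho)}\le\eps^3$. Consider a path with $\|y(\tau)\|\ge\eps$ and $a:=e^{-\kappa\tau}\cS_\tau(y)\le\eps^2/\lambda$. Let $s\in[0,\tau-\tau_\rho]$ be the least number with $\|y(\tau-s)\|\ge\rho$, and let $s=\tau-\tau_\rho$ if there is none. If such a number exists, \eqref{eq:away} gives $c_\rho e^{-\kappa(s+\tau_\rho)}\le\eps^2/\lambda$. For small $\eps$ this is impossible when $\kappa=0$, and it gives $e^{-\kappa's}=O(\eps^{2\kappa'/\kappa})$ when $\kappa>0$. In every case $e^{-\kappa's}=o(\eps^2)$.

Multiply \eqref{eq:lyap} by $e^{\kappa'(t-\tau)}$, which is at most $e^{\kappa(t-\tau)}$, and integrate over $[\tau-s,\tau]$. We obtain
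\[
(1+\xi)a\ge Y(y(\tau))-o(\eps^2)\ge\frac{\eps^2}{2\lambda_{\max}(\Sigma')}-o(\eps^2).
\]
Letting $\xi\to0$ and $\kappa'\downarrow\kappa$ gives $V^-(\eps)\ge(1-o(1))\eps^2/(2\lambda)$. With \eqref{eq:sandwich}, this proves (b).

\emph{Part (c).} Here $\kappa=0$. If $c_\beta<V(\eps)$, the probabilities in \eqref{eq:onetime} are summable, so $\mathcal P_n(\eps)\to0$.

If $c_\beta>V(\eps)$, choose a path $y$ from $0$ and $\eta>0$ with $\|y(\tau)\|>\eps+2\eta$ and $a:=\cS_\tau(y)+2\eta<c_\beta$. Take $\rho$ from Theorem~\ref{thm:ldp}(ii). Start from any state at a large time $n$. By \eqref{eq:away} and Theorem~\ref{thm:ldp}(i), after slow time $\tau_{\rho/2}$ the actor is within $\rho$ of $0$ with probability at least $1/2$. It then follows $y$ and leaves the $\eps$-ball with conditional probability at least $(2n)^{-a/c_\beta}$. Such an attempt takes $O(\log n)$ steps, so the $i$th consecutive attempt starts at a time $O(i\log i)$. Since $a<c_\beta$, the conditional probabilities of success have an infinite sum. By the conditional Borel--Cantelli lemma, there are almost surely infinitely many exits. \qed

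\subsection{Proof of Lemmas and Propositions}\label{sec:lemmas}

\subsubsection{Proof of Lemma~\ref{lem:proj}}

Let $y$ be differentiable at $t\in(0,\tau)$, and let $n\in N_D(y(t))$. The function $\langle n,y(\cdot)\rangle$ is maximal at $t$, so $\langle n,\dot y(t)\rangle=0$. Thus $u=\dot y+(u-\dot y)$ is an orthogonal decomposition, which gives the first claim of (a). The second claim is the monotonicity of $N_D$.

A Lipschitz path $y$ in $D$ is driven by $u$ if and only if
\[
\|y(t)-z\|^2-\|y(s)-z\|^2\le2\int_s^t\langle y-z,u\rangle\qquad\text{for all }z\in D\text{ and }s<t .
\]
Indeed, differentiating at a Lebesgue point of $u$ where $\dot y$ exists turns this into $\langle u-\dot y,z-y\rangle\le0$, and integration gives the converse. A projected scheme satisfies $\|y_{k+1}-z\|^2\le\|y_k+a_ku_k-z\|^2$. So it satisfies the displayed inequality up to $O(\max_ka_k)$. The paths in (b) are uniformly Lipschitz and the inputs are bounded, so convergent subsequences exist. The inequality passes to the limit, which proves (b).

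For existence in (c), apply (b) to the projected Euler scheme that uses the average of the control over each interval. Uniqueness follows from (a) and Gronwall's inequality. Continuity follows from (b) and uniqueness, because $f$ and $g$ are linear in $q$. \qed

\subsubsection{Proof of Lemma~\ref{lem:limit}}

Fix $w^0\in W$ and $T\ge1$, and put $R=\cR_T(\theta,w^0)$. Let $T'\ge T$ and $j=\lfloor T'/T\rfloor$. A control on $[0,T']$ can be cut into $j$ pieces of length $T$ and a remainder. Conversely, $j$ controls can be chosen one after another and concatenated. Applying Assumption~\ref{as:forget} at the start of each piece gives
\[
d_H\big(\cR_{T'}(\theta,w),\,(R+\dots+R)/j\big)\le\omega(T)+c/j ,
\]
where the sum has $j$ terms. Every point of $\conv R$ is a convex combination of $d+2$ points of $R$. Rounding the weights to multiples of $1/j$ shows that $(R+\dots+R)/j$ is within $c/j$ of $\conv R$. Hence
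\[
\limsup_{T'\to\infty}\ \sup_{\theta,w}d_H\big(\cR_{T'}(\theta,w),\conv\cR_T(\theta,w^0)\big)\le\omega(T).
\]
Since $T$ is arbitrary, the closures of $\cR_{T'}(\theta,w)$ are uniformly Cauchy, and their limit is convex and independent of $w$. The Lipschitz bound is the limit of Assumption~\ref{as:forget}. \qed

\subsubsection{Proof of Lemma~\ref{lem:window}}

Choose $T$ with $\sup_{\theta,w}d_H(\cR_T(\theta,w),\cR(\theta))<\xi/2$. As $k\to\infty$, we have $m\to\infty$, $m/N\to0$, and $\alpha_jN/T\to1$ throughout the window. Also $\|\theta_j-\theta_k\|\le c\beta_kN\to0$.

\emph{Part (b).} The function $\log p_\theta$ is Lipschitz in $\theta$. So each path in the window has probability $e^{o(N)}\prod_jp_\theta(x_j)$, uniformly. For a block with frequencies $\hat q$,
\[
e^{mI_\theta(\hat q)}\prod_jp_\theta(x_j)=\prod_j\frac{\hat q(x_j)}{\hat q(x_j^-)} .
\]
The right side is the probability of the block under a Markov chain determined by $\hat q$. Its sum over the blocks with a given start and given frequencies is therefore at most $1$. There are at most $(m+1)^{|E|}$ frequency vectors. Hence $\EE_{k,Z}e^{N\bar I}\le e^{o(N)}(m+1)^{|E|N/m}=e^{o(N)}$.

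For (a) and (c), by compactness it suffices to consider sequences $k\to\infty$ of windows whose initial points $(\theta_k,w_k)$ converge to some $(\theta,w)$. Assign the steps to consecutive intervals of length $T/N$ in $[0,T]$. Let $e^k(t)\in\RR^E$ be the indicator vector of the edge used at time $t$. The fast recursion is a projected scheme with mesh $T/N$ and inputs $(1+o(1))f(\theta_j,w_j,x_j)$. Lemma~\ref{lem:proj}(b,c) therefore gives the following deterministic fact: if $e^k$ converges weakly to a control $q$, then
\begin{equation}\label{eq:det}
\bar g\to u_q:=\frac1T\int_0^Tg(\theta,w_t,q_t)\,dt,
\end{equation}
where $w_t$ solves \eqref{eq:fast} from $w$.

\emph{Part (a).} Take arbitrary realisations, and pass to a subsequence with $e^k\to q$ weakly. The step function of block frequencies has the same weak limit. Each block is a path, so its frequencies are balanced up to $1/m$. Thus $q_t\in Q$ almost everywhere. Convexity of $I_\theta$ gives $\liminf\bar I\ge T^{-1}\int_0^TI_\theta(q_t)dt$, and always $\bar I\le\bar\ell$. By \eqref{eq:det}, every limit point of $(\bar g,\bar I)$ lies in $\cR_T(\theta,w)$. The choice of $T$ and the continuity of $\cR$ give (a).

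\emph{Part (c).} We may assume that the targets $(u^k,\ell^k)\in\cR(\theta_k)$ converge to $(u,\ell)\in\cR(\theta)$. Choose a control with
\[
\|u_q-u\|<\xi/2,\qquad\frac1T\int_0^TI_\theta(q_t)\,dt<\ell+\xi/2 .
\]
Average it over short intervals and mix in a small multiple of $\mu_\theta$. By Lemma~\ref{lem:proj}(c) and the continuity of $I_\theta$, both inequalities persist. So we may assume that $q$ is piecewise constant with positive entries.

Let $\tilde P$ be the law under which the edge at time $t$ is drawn with probabilities $q_t(x)/q_t(x^-)$. On each piece this is an irreducible chain whose stationary edge law is $q_t$. By the ergodic theorem, $e^k\to q$ weakly in $\tilde P$-probability. Therefore, in $\tilde P$-probability,
\[
\bar g\to u_q,\qquad\frac1N\log\frac{d\tilde P}{dP_{k,Z}}\to\frac1T\int_0^TI_\theta(q_t)\,dt .
\]
For large $k$ this gives $P_{k,Z}(\|\bar g-u^k\|\le\xi)\ge\frac12e^{-N(\ell+\xi/2)}\ge e^{-N(\ell^k+\xi)}$. \qed

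\subsubsection{Proof of Proposition~\ref{prop:forget}}

\emph{Part (a).} Put $\cD_q(v)=\sum_xq(x)\big((\phi(x^+)-\phi(x^-))^\top v\big)^2$. For every $q\in Q$,
\begin{equation}\label{eq:dirichlet}
\sum_xq(x)\,\big(\phi(x^-)^\top v\big)\big((\phi(x^+)-\phi(x^-))^\top v\big)=-\tfrac12\cD_q(v).
\end{equation}
This follows from $a(b-a)=\frac12(b^2-a^2)-\frac12(b-a)^2$, since the differences of squares cancel when $q$ is balanced.

Run \eqref{eq:fast} with the same control from $(\theta,w)$ and from $(\theta',w')$. Recall that $f$ in \eqref{eq:ac} does not depend on $\theta$. Write $\Delta$ for the difference between the two solutions. Lemma~\ref{lem:proj}(a), applied to each factor of $W$, and \eqref{eq:dirichlet} give
\[
|\Delta L_t|\le ce^{-Kt},\qquad\frac d{dt}\|\Delta v_t\|^2\le-\cD_{q_t}(\Delta v_t)+ce^{-Kt}.
\]
Since $W$ is bounded, integration yields
\begin{equation}\label{eq:tdforget}
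\int_0^\infty\sum_xq_t(x)\big(\delta(w_t,x)-\delta(w_t',x)\big)^2dt\le c .
\end{equation}
Thus the TD errors forget the initial critic, even when the critic itself does not. By the Cauchy--Schwarz inequality, the two averages of $g$ differ by at most $cT^{-1/2}+c\|\theta-\theta'\|$. The costs differ by at most $c\|\theta-\theta'\|$. This proves (a).

\emph{Parts (b) and (c).} Use the same control again. In case (b), Lemma~\ref{lem:proj}(a) and Young's inequality give
\[
\frac d{dt}\|\Delta z_t\|^2\le-\lambda_0\|\Delta z_t\|^2+c\|\theta-\theta'\|^2+c\sum_xq_t(x)\big(\delta(w_t,x)-\delta(w_t',x)\big)^2 .
\]
By \eqref{eq:tdforget}, the time average of $\|\Delta z_t\|^2$ is at most $c/T+c\|\theta-\theta'\|^2$, which suffices. In case (c), the same inequality holds for $\Delta w_t$ without the last term.

\emph{Part (d).} Let $q_t$ and $w_t$ be a control and its solution for $(\theta,w)$. Under $\theta'$, first steer $w'$ to $w$ along a segment, which takes bounded time. Put $\gamma=c\|\theta-\theta'\|$ with $c$ large. We may assume $\gamma\le1/2$, since otherwise the bound is trivial for large $\Lambda$. Restart the clock, write $s=(1-\gamma)t$, and use the control $(1-\gamma)q_s+\gamma q_t''$. Here $q_t''$ is the element of $Q$ of least norm satisfying
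\[
\gamma f(\theta',w_s,q_t'')=(1-\gamma)\big(f(\theta,w_s,q_s)-f(\theta',w_s,q_s)\big),
\]
which exists by the hypothesis. The new solution is $t\mapsto w_{(1-\gamma)t}$. The average of $g$ changes by $O(\gamma+1/T)$. By convexity, the average cost increases by at most $O(\gamma+1/T)$. \qed

\subsubsection{Proof of Lemma~\ref{lem:zero}}

The constant control $\mu_\theta$, started at $w^*(\theta)$, shows that $(h(\theta),0)\in\cR(\theta)$.

Let $\mathcal T$ be the space of balanced vectors of total mass zero. It has dimension $|E|-|S|$. For $b\in\mathcal T$, put $\tilde b(x)=b(x)-b(x^-)p_\theta(x)$. If $\tilde b=0$, then $s\mapsto b(s)$ is a stationary signed measure of mass zero, so $b=0$ by irreducibility. Now $I_\theta(\mu_\theta+b)$ is the relative entropy of two probability vectors whose difference is $\tilde b$. Pinsker's inequality and the compactness of $\Theta$ give
\begin{equation}\label{eq:pinsker}
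\|q-\mu_\theta\|^2\le cI_\theta(q)\qquad\text{for all }q\in Q .
\end{equation}

Let $(u,\ell)\in\cR(\theta)$, and take controls with $T\to\infty$ whose points in $\cR_T$ converge to $(u,\ell)$. Write $\av$ for the limit of a time average along this sequence, passing to subsequences as needed. Put $b_t=q_t-\mu_\theta$ and $(\Delta L,\Delta v)=w_t-w^*(\theta)$. Compare $w_t$ with the constant solution $w^*(\theta)$, using Lemma~\ref{lem:proj}(a) and \eqref{eq:dirichlet} for $\mu_\theta$:
\[
\frac d{dt}(\Delta L)^2\le-2K(\Delta L)^2+c|\Delta L|\,\|b_t\|,\qquad
\frac d{dt}\|\Delta v\|^2\le-\cD_{\mu_\theta}(\Delta v)+c\|\Delta v\|\big(|\Delta L|+\|b_t\|\big).
\]
Averaging, and using \eqref{eq:pinsker} and the Cauchy--Schwarz inequality, gives
\begin{equation}\label{eq:energy}
\av\|b\|^2\le c\ell,\qquad\av(\Delta L)^2\le c\ell,\qquad\av\cD_{\mu_\theta}(\Delta v)\le c\big(\ell\,\av\|\Delta v\|^2\big)^{1/2}.
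\end{equation}
If $\ell=0$, all three averages vanish. Since $\mu_\theta$ has full support, $\av|\delta(w_t,x)-\delta(w^*(\theta),x)|=0$ for every $x$. Hence $u=h(\theta)$. \qed

\subsubsection{Proof of Lemma~\ref{lem:quad}}

The matrix $f_w$ is block triangular with diagonal blocks $-K$ and $\mathbf A$, so it is invertible. For $q\in Q$ near $\mu^*$, the affine equation $f(w,q)=0$ has a unique solution $w(q)$. It is smooth in $q$ and interior to $W$. Put $H_\theta(q)=g(\theta,w(q),q)$. Then $H_\theta(\mu_\theta)=h(\theta)$ for $\theta$ near $\theta^*$. The derivative of $H_\theta$ in $q$ is jointly continuous, and at $(\theta^*,\mu^*)$ it is the map $Mb=\sum_xb(x)\zeta(x)$. Thus, as $(\theta,b)\to(\theta^*,0)$ with $b\in\mathcal T$,
\begin{equation}\label{eq:taylor}
H_\theta(\mu_\theta+b)=h(\theta)+Mb+o(\|b\|),\qquad I_\theta(\mu_\theta+b)=\big(\tfrac12+o(1)\big)\|b\|_*^2 .
\end{equation}
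Here $\|b\|_*^2=\sum_x\tilde b(x)^2/\mu^*(x)$, with $\tilde b$ formed at $\theta^*$.

\emph{The quadratic problem.} The function $\zeta$ has mean zero under $\mu^*$. The Poisson equation gives a function $\chi$ on $S$ such that $\zeta_0(x)=\zeta(x)+\chi(x^+)-\chi(x^-)$ has conditional mean zero given $x^-$. Then
\[
\Omega=\sum_x\mu^*(x)\zeta_0(x)\zeta_0(x)^\top,\qquad Mb=\sum_x\tilde b(x)\zeta_0(x).
\]
The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
(Mb)^\top\Omega^{-1}(Mb)\le\|b\|_*^2 .
\end{equation}
The map $b\mapsto\tilde b$ is injective. By counting dimensions, it maps $\mathcal T$ onto the vectors that sum to zero over the edges leaving each state. So for every $z\in\RR^d$ there is $b_z\in\mathcal T$, linear in $z$, with $\tilde b_z(x)=\mu^*(x)\zeta_0(x)^\top\Omega^{-1}z$. It satisfies $Mb_z=z$ and gives equality in \eqref{eq:cs}.

\emph{Upper bound.} For $(\theta,u)$ near $(\theta^*,0)$, the implicit function theorem gives a small $z$ with $H_\theta(\mu_\theta+b_z)=u$. By \eqref{eq:taylor}, $z=u-h(\theta)+o(\|u-h(\theta)\|)$. The constant control $q=\mu_\theta+b_z$, started at $w(q)$, shows that $\cL(\theta,u)\le I_\theta(q)=(\frac12+o(1))z^\top\Omega^{-1}z$.

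\emph{Lower bound.} Let $\ell=\cL(\theta,u)$, which tends to $0$ by the upper bound. Take controls as in the proof of Lemma~\ref{lem:zero}, and put $\bar q=\av q_t$ and $\bar w=\av w_t$. By convexity, $I_\theta(\bar q)\le\ell$. By \eqref{eq:dirichlet} and Assumption~\ref{as:local}(b), $\cD_{\mu_\theta}$ is uniformly positive definite near $\theta^*$. So \eqref{eq:energy} gives
\[
\av\|q_t-\mu_\theta\|^2+\av\|w_t-w^*(\theta)\|^2\le c\ell .
\]

This estimate has two consequences. First, $f$ and $g$ are affine in $w$ and linear in $q$, so $\av f(w_t,q_t)=f(\bar w,\bar q)+O(\ell)$ and $u=g(\theta,\bar w,\bar q)+O(\ell)$. Second, $w_t$ spends a fraction $O(\ell)$ of the time on the boundary of $W$. The normal term in \eqref{eq:fast} is bounded, by Lemma~\ref{lem:proj}(a), so its average is $O(\ell)$.

Since $\av\dot w_t=0$, we conclude that $f(\bar w,\bar q)=O(\ell)$. Hence $\bar w=w(\bar q)+O(\ell)$ and $u=H_\theta(\bar q)+O(\ell)$. Put $b=\bar q-\mu_\theta$, which is $O(\sqrt\ell)$. Then \eqref{eq:taylor} gives $u-h(\theta)=Mb+o(\sqrt\ell)$ and $\|b\|_*^2\le(2+o(1))\ell$. By \eqref{eq:cs},
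\[
(u-h(\theta))^\top\Omega^{-1}(u-h(\theta))\le(2+o(1))\ell ,
\]
which is the lower bound. \qed

\subsubsection{Proof of Proposition~\ref{prop:bandit}}

With one state, $\delta=r-L$ and $I_\theta(q)=\mathrm{KL}(q\|\pi_\theta)$. A constant control $q$, started at $L=\sum_xq(x)r(x)$, has velocity $\Cov_q(r,\psi_\theta)$. Since $\cR(\theta)$ is convex, it contains the stated set.

Conversely, let $(u,\ell)\in\cR(\theta)$, and take approximating controls with $T\to\infty$. Let the random pair $(L,q)$ be a limit in law of $(L_t,q_t)$, where $t$ is uniform on $[0,T]$. For every continuous $F$, the time average of $F(L_t)\dot L_t$ tends to $0$. Since $\dot L_t=K(\sum_xq_t(x)r(x)-L_t)$, the conditional mean $q^L=\EE[q\,|\,L]$ satisfies $\sum_xq^L(x)r(x)=L$. Therefore $u=\EE\,\Cov_{q^L}(r,\psi_\theta)$. Jensen's inequality gives $\ell\ge\EE\,\mathrm{KL}(q^L\|\pi_\theta)$. The stated set is compact and convex, so it contains $(u,\ell)$. \qed

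\end{document}
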